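# Worst-Case Convergence Rates of Asynchronous SGD Under Random Communication Delays With Given Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence rates of asynchronous stochastic gradient descent (SGD) are usually stated in terms of the maximum gradient staleness. Al-Lawati and Draper proposed using its moments instead. We determine what this substitution costs in the almost-sure linear rate. We consider $n$ workers that never idle, i.i.d. communication delays, light-tailed compute times that are bounded away from zero, and smooth strongly convex problems whose sample losses are convex and share a minimizer. Measure time in mean compute times, and let $T_w$ be the mean uplink delay. With deterministic delays, $O(n+nT_w)$ updates reduce the error by a constant factor. If only the mean is known, we show that the worst case is $e^{nT_w}$ updates, up to factors polynomial in $n+nT_w$. If the standard deviation is also at most $\sigma$, the worst case is $n+nT_w+n^2\sigma^2$ up to logarithmic factors, provided this quantity is polynomial in $nT_w$. An analogous law holds for every moment of order $p>1$. The lower bounds hold on a scalar quadratic, for every constant step size and every polynomial down-weighting of stale gradients.**

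## I. Introduction

In asynchronous distributed optimization, a master updates the parameters without waiting for all of its workers. The gradients it applies are therefore stale. On smooth strongly convex problems with no noise at the optimum, SGD still converges linearly when staleness is bounded. The number of updates needed to reduce the error by a constant factor is then at most proportional to the bound [5], [6]. Under random communication delays, such a bound may be very large or may not exist.

Al-Lawati and Draper [1] study a system with $n$ workers that never idle and a master that updates after every $K$ minibatches. They state that the expected staleness is asymptotically at most $(n/K)(\mu+T_w+T_m)/\mu$, where $\mu$, $T_w$ and $T_m$ are the mean compute time, uplink delay and downlink delay. They propose inserting such expressions into convergence analyses in place of the maximum staleness. For the non-convex analysis of [4], they report that the second moment of the staleness $\tau$ suffices, and that the mean suffices when $\mathrm{Var}(\tau)\le 2\mathbb E[\tau]+1$.

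We determine how far this approach extends to linear convergence. Set $\mu=1$, let $Y$ be the uplink delay, and put
$$\theta=nT_w,\qquad m=n+\theta .$$
For fixed $K$ and $T_m$, the staleness bound of [1] is of order $m$. Under the assumptions of Sec. III, the worst-case number of updates per factor $e$ of error reduction, at the best constant step size, is as follows.

| Knowledge of $Y$ besides its mean | Updates | Precision |
|---|---|---|
| none | $e^{\theta}$ | factors polynomial in $m$ |
| $\Vert Y-T_w\Vert_p\le\sigma$, $p>1$ | $m+(n\sigma)^{p/(p-1)}$ | logarithmic factors |
| $\mathrm{Var}(Y)\le\sigma^2$ | $m+n^2\sigma^2$ | logarithmic factors |

The lower bounds in the last two rows require the stated quantity to be at most a fixed power of $\theta$. The first row shows that some restriction is necessary.

Two consequences follow. First, in the single-worker case, the variance condition of [1] is sufficient for the mean staleness to determine the linear rate, and its exponent cannot be relaxed. Second, under a fixed Pareto-type delay of index $p>1$, the wall-clock time per factor $e$ grows like $n^{1/(p-1)}$ up to logarithms. Adding workers then slows convergence.

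The cause is that a late gradient reinjects the error present when it was computed. Another late gradient can pick this error up and carry it further. The rate is set by the shortest such relay from the start of the run to the present.

Our results concern the asymptotic almost-sure rate of the iterates, which may set in only at very high accuracy. They do not contradict the sublinear rates discussed in [1]. The lower bounds do not cover a master that discards old gradients or discounts them exponentially.

## II. Related Work

The timing model comes from [1], which extends the deterministic-delay model of [2]. The update rule is the $K$-batch asynchronous scheme analyzed in [3]. For a fixed delay, Arjevani, Shamir and Srebro [5] show that the linear dependence on staleness is tight on quadratics. Stich and Karimireddy [6] extend the upper bound beyond quadratics.

Later work replaces the maximum staleness by its average [7], [8], by the number of workers [9], or by a quantile [10]. These results rely on filtering, mini-batching, delay-adaptive steps or bounded gradients. For plain constant steps, the non-convex bound of [8] involves the geometric mean of the average and maximum staleness. The recent preprint [11] obtains delay-independent constant steps when the number of pending gradients is bounded. In the model of [1], that number is unbounded.

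For unbounded random delays, Peng et al. [12] prove linear convergence of a block-coordinate method under an exponential moment condition. Feyzmahdavian and Johansson [13] and Wu et al. [14] treat adversarial delays that grow with the iteration count. The lower bound of [14] limits the length of the *longest* chain of dependent gradient steps. Ours come from the *shortest* chain, and they hold for i.i.d. bounded uplink delays. They also cover polynomial staleness weights such as those of [15], [16]. To our knowledge, no earlier work gives lower bounds for i.i.d. delays that are exponential in the mean or that have the exponent $p/(p-1)$.

We borrow two ideas. The factor $e^{-\theta}$ is the classical probability that an infinite-server queue with Poisson arrivals and load $\theta$ is empty. The binary hierarchy of edges in the proof of Theorem IV.7 comes from the study of distances in long-range percolation [17], [18].

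## III. System Model

A master and $n$ workers minimize $F(w)=\mathbb E_x[f(w,x)]$ over a Euclidean space. All nodes start at time $0$ with the same $w(0)$. We call $w(k)$ *version* $k$.

**Gradient Computation:** Each worker performs jobs back to back. Job $j$ begins at time $B_j$ and reads version $r_j$, the highest-numbered version its worker has received by then. It computes $g_j(w(r_j))$, where $g_j$ is the average gradient of $b$ fresh samples. The result is sent at time $S_j=B_j+X_j$ and arrives at time $V_j=S_j+Y_j$.

**Parameter Update:** The master processes jobs in order of arrival, breaking ties by sending time and then by worker. Every $K$ jobs produce an update. Let $u_j$ be the update that uses job $j$. Let $T_{\rm up}(k)$ be the time of update $k$, with $T_{\rm up}(0)=0$, and let $M(t)$ be the number of updates by time $t$. Version $k$ reaches worker $i$ at time $T_{\rm up}(k)+Z_i(k)$.

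The $X_j$, $Y_j$ and $Z_i(k)$ are independent copies of finite nonnegative variables $X$, $Y$ and $Z$. We call them the *timing*, denoted $\mathcal T$, and they are independent of the samples. We take $\mathbb E[X]=1$ and $\mathbb E[Y]=T_w\in(0,\infty)$. Write $H=1+T_w$, so that $m=nH$.

By the strong law, $(1+o(1))nt$ jobs are sent by time $t$. For each $y$, at least $(\Pr(Y\le y)-o(1))nt$ of them have arrived by then. Hence
$$T_{\rm up}(k)/k\to K/n\quad\text{almost surely (a.s.).}\tag{1}$$

**Gradient Staleness:** Job $j$ has staleness $\tau_j=u_j-1-r_j$. With step size $\eta>0$, the update is
$$w(k)=w(k-1)-\frac{\eta}{K}\sum_{j:\,u_j=k}s(\tau_j)\,g_j(w(r_j)).\tag{2}$$
Fix $\alpha\ge0$. A weight function $s$ is *admissible* if $(1+\tau)^{-\alpha}\le s(\tau)\le1$ for all $\tau$. Plain SGD has $s\equiv1$.

**Assumptions:** The following hold throughout.

1. There are $x_0>0$ and $\bar\mu<\infty$ such that $X\ge x_0$ and $\mathbb E[X-x\mid X>x]\le\bar\mu$ whenever $x\ge0$ and $\Pr(X>x)>0$.
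2. Each $f(\cdot,x)$ is convex, $L$-smooth and minimized at a common point $w^*$. The function $F$ is $\lambda$-strongly convex.

The first assumption covers constant compute times and the shifted exponential law used in [1]. By repeated use of Markov's inequality, it implies that at any fixed time, given the past,
$$\Pr(\text{a worker's remaining compute time}>2\bar\mu l)\le2^{-l},\qquad l=0,1,\dots\tag{3}$$

Our lower bounds use the *test problem* $f(w,x)=xw^2/2$ on $\mathbb R$, with $x$ uniform on $[1,2]$ and $w(0)=1$. It satisfies the second assumption.

**Convergence Rate:** Let $R^-$ and $R^+$ be the lower and upper limits of
$$\frac1k\log\frac1{\|w(k)-w^*\|}\qquad(k\to\infty).$$
A rate $R>0$ corresponds to $1/R$ updates per factor $e$.

Constants $c,C>0$ may change from line to line. They depend only on $K,b,L,\lambda,\alpha$, the laws of $X$ and $Z$, and the exponents $p$ and $A$ introduced below. Unless stated otherwise, they do not depend on $n$, $\eta$ or the law of $Y$.

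## IV. Main Results

We begin with four lemmas. They lead to a guarantee for every uplink law (Theorem IV.5) and to matching examples (Theorems IV.6 and IV.7).

Fix $h\ge1$ and $0<\varepsilon\le1/8$. *Slot* $l$ is the interval $((l-1)h,lh]$, and $\langle t\rangle=\lceil t/h\rceil$ is the slot containing $t$. Let $\mathcal F_l$ be the history of starts, transmissions and receptions up to time $lh$.

The *listed jobs* of a worker in slot $l\ge1$ are the first $\lfloor(1-4\varepsilon)h\rfloor$ jobs that it begins after time $(l-1+\varepsilon)h$. The slot is *good* for this worker if the following hold, and *bad* otherwise.

- (G1) By time $(l-1+\varepsilon)h$, the worker has received a version created in the slot.
- (G2) All its listed jobs are sent by time $(l-\varepsilon)h$.
- (G3) At least $h/8$ of its listed jobs arrive within the slot.

In a good slot, every listed job reads a version created in that slot.

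**Lemma IV.1.** *Given $\mathcal F_{l-1}$, slot $l$ is bad for a given worker with probability at most $\delta:=C\exp(-c\varepsilon^2h/H)$.*

*Proof.* We may assume that $\varepsilon h/H$ exceeds a large constant, since otherwise the bound is trivial.

Let $z_0$ be a median of $Z$, and put $h_0=2\bar\mu+2K+2T_w+z_0\le CH$. Condition on the history up to a time $t$. With probability at least $4^{-K-1}$, three things happen:

- the worker's current job ends within time $2\bar\mu$;
- its next $K$ jobs have $X_j\le2$ and $Y_j\le2T_w$;
- version $M(t)+1$ has downlink delay at most $z_0$ to this worker.

In that case, version $M(t)+1$ is created and received in $(t,t+h_0]$. So (G1) fails with probability at most $(1-4^{-K-1})^{\lfloor\varepsilon h/h_0\rfloor}$.

If (G2) fails, then either the remaining compute time at $(l-1+\varepsilon)h$ exceeds $\varepsilon h$, or the total compute time of the listed jobs exceeds its mean by $\varepsilon h$. By (3) and Bernstein's inequality, this has probability at most $Ce^{-c\varepsilon^2h}$.

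Under (G2), each listed job with $Y_j\le2T_w\le\varepsilon h$ arrives within the slot. There are at least $h/2-1$ listed jobs, and each independently has $Y_j\le2T_w$ with probability at least $1/2$. Hoeffding's inequality completes the proof. ∎

**Lemma IV.2.** *For $y\ge H$, let $U_y(t)$ be the measure of the set of times in $[0,t]$ that lie in no interval $[S_j,V_j]$ with $Y_j>y$. Then a.s.*
$$\liminf_{t\to\infty}\frac{U_y(t)}t\ge\exp\Big(-\frac{n\,\mathbb E[Y\mathbf 1\{Y>y\}]}{\Pr(Y\le y)}\Big).$$

*Proof.* By the strong law, jobs with $Y_j>y'$ cover an asymptotic fraction of time at most $n\mathbb E[Y\mathbf 1\{Y>y'\}]$. This tends to zero as $y'\to\infty$. It therefore suffices to consider only jobs with $y<Y_j\le y'$, for fixed $y'$.

Condition on all compute times. Let $p_j(t')\le\Pr(Y>y)$ be the probability that $y<Y_j\le y'$ and $t'\in[S_j,V_j]$. Since $\log(1-z)\ge-z/(1-z)$, the time $t'$ is uncovered with probability at least $\exp(-\sum_jp_j(t')/\Pr(Y\le y))$. Moreover,
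$$\int_0^t\sum_jp_j(t')\,dt'\le(1+o(1))\,nt\,\mathbb E[Y\mathbf 1\{Y>y\}].$$
Jensen's inequality gives the claimed bound for the conditional mean of the uncovered measure.

This measure depends on at most $nt/x_0$ independent delays, and each can change it by at most $y'$. By McDiarmid's inequality and the Borel–Cantelli lemma, it is within $t^{2/3}$ of its conditional mean for all large integers $t$. Monotonicity in $t$ handles the remaining times. ∎

The next lemma shows that, on the test problem, errors are unlikely to cancel. Put
$$\psi(k)=\mathbb E\big[|w(k)|^{-1/2}\mid\mathcal T\big],\qquad t_0=x_0+\operatorname{ess\,inf}Y.$$

**Lemma IV.3.** *Consider the test problem with an admissible $s$.*

*(a) For every job $j$, $\psi(u_j)\le C\eta^{-1/2}(u_j-r_j)^{\alpha/2}\,\psi(r_j)$.*

*(b) Let $k<k'$. If $T_{\rm up}(k')-T_{\rm up}(k+1)<t_0$ or $\eta(k'-k)\le1/4$, then $\psi(k')\le C(k'-k)^{1/2}\psi(k)$.*

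*Proof.* For independent $x_1,\dots,x_N$ uniform on $[1,2]$ and real $a_0,\dots,a_N$,
$$\mathbb E\Big|a_0-\sum_{i=1}^N a_ix_i\Big|^{-1/2}\le\min\Big\{3\big(\max_{i\ge1}|a_i|\big)^{-1/2},\ 6\sqrt N\,|a_0|^{-1/2}\Big\}.\tag{4}$$
For the first bound, integrate over the variable with the largest coefficient and use $\int_{-1/2}^{1/2}|z|^{-1/2}dz<3$. The first bound implies the second unless every $|a_i|\le|a_0|/(4N)$, $i\ge1$. In that case the absolute value in (4) is at least $|a_0|/2$, and the second bound holds again.

A sample of job $j$ enters $w(u_j)$ with a coefficient of magnitude $\eta s(\tau_j)|w(r_j)|/(Kb)$. Conditioning on all other samples and applying (4) gives (a).

For (b), call a job with $k<u_j\le k'$ *internal* if $r_j>k$, and *external* otherwise. Condition on all samples except those of external jobs. By linearity,
$$w(k')=G_{k+1}w(k)-\frac\eta K\sum_{j\ \rm external}G_{u_j}s(\tau_j)g_j(w(r_j)).$$
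Here $G_u$ is the value at $k'$ of the sequence that is $0$ before $u$, is $1$ at $u$, and afterwards follows (2) using internal jobs only.

Under the first hypothesis there are no internal jobs, because every job takes at least $t_0$ from start to arrival. Thus $G_u=1$. Under the second hypothesis, induction shows that the sequence stays in $[1/2,1]$ from $u$ to $k'$, since each update lowers it by at most $2\eta$. In both cases (4) applies with $|a_0|\ge|w(k)|/2$ and $N\le Kb(k'-k)$. ∎

Let $J=n\lfloor(1-4\varepsilon)h\rfloor$. Define a random directed graph $\mathcal G$ on $\{0,1,2,\dots\}$ as follows. Each vertex has a forward edge of length $1$ and $J$ further forward edges. The lengths of these further edges are independent copies of $\lceil Y/h\rceil+1$. Let $\Delta(D)$ be the expected minimum number of edges on a path from $0$ to $D$.

**Lemma IV.4.** *Let $D\ge1$ be an integer with $nD^2\delta\le1$. On the test problem, for each $\eta>0$ and each admissible $s$, a.s.*
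$$R^+\le C\Big(1+\frac h{t_0}\Big)\frac{\Delta(D)\log(2nhD)}{nhD}.\tag{5}$$

*Proof.* Call a transition $r_j\to u_j$ or $k\to k'$ as in Lemma IV.3 a *move*. Its length is the difference of the two indices. By Markov's inequality and the Borel–Cantelli lemma, $|w(k)|^{-1/2}\le k^2\psi(k)$ for all large $k$. Hence
$$R^+\le2\limsup_{k\to\infty}k^{-1}\log\psi(k).$$

Let $Q=\lceil nhD\rceil$. If $\eta\le1/(4Q)$, moves of length $Q$ give $R^+\le C\log(2Q)/Q$, which implies (5).

Now let $\eta>1/(4Q)$. A move of length $d$ increases $\log\psi$ by at most $C(\log(2Q)+\log d)$, and $\log d\le\log Q+d/Q$. So if $k$ can be reached from $0$ in $P$ moves, then
$$\log\psi(k)\le C\big(P\log(2Q)+k/Q\big).\tag{6}$$

Associate vertex $l$ with version $k_l=M(lh)+1$. The versions created in slot $l$ are $k_{l-1},\dots,k_l-1$. Cut the slot into $\lfloor h/t_0\rfloor+1$ pieces shorter than $t_0$. Since a move of length one is always allowed, any version in $[k_{l-1},k_l]$ reaches any later one in this range in at most $2+h/t_0$ moves.

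Suppose job $j$ is listed in a slot $l$ that is good for its worker, and that $d=\lceil Y_j/h\rceil\ge1$. Then $r_j\in[k_{l-1},k_l]$. Also $(l+d-2)h<V_j\le(l+d)h$, so $u_j\in[k_{l+d-2},k_{l+d}]$. Thus $k_{l-1}$ reaches $k_{l+d}$ in at most $3(2+h/t_0)+1$ moves. This realizes an edge of length $d+1$ from vertex $l-1$.

We build $\mathcal G$ by using the delays of the listed jobs of slot $l$ for the edges leaving $l-1$. Whenever (G2) fails for a worker, we replace its delays by auxiliary independent copies of $Y$. The lists and (G2) depend only on compute times, and no job is used twice. The resulting graph therefore has the required law.

Group the slots into blocks of $D$. Cross a block by a shortest path of $\mathcal G$ if all its slots are good for all workers, and by $D$ unit edges otherwise. The distances in $\mathcal G$ across blocks are i.i.d. By Lemma IV.1 and the strong law for bounded martingale differences, the upper frequency of blocks containing a bad slot is at most $nD\delta$. Asymptotically, we therefore use at most $\Delta(D)+nD^2\delta\le2\Delta(D)$ edges per block.

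By (1), version $k$ is created in block $(1+o(1))Kk/(nhD)$. The initial move $0\to k_0$ and the final partial block add a bounded number of moves. So $P\le C(1+h/t_0)\Delta(D)k/(nhD)$ for large $k$, and (6) gives (5). ∎

We now prove the guarantee.

**Theorem IV.5.** *There is a constant $c_0$ such that plain SGD with $\eta=c_0/m$ satisfies, for every uplink law with mean $T_w$ and every $y\ge H$,*
$$R^-\ge\frac c{ny}\exp\Big(-\frac{n\,\mathbb E[Y\mathbf 1\{Y>y\}]}{\Pr(Y\le y)}\Big)\quad\text{a.s.}\tag{7}$$

*Proof.* Take $w^*=0$, $\varepsilon=1/8$ and $h=C_1H$. Put
$$\gamma=\eta/K,\qquad a=\gamma\lambda/2,\qquad q=anh/8,\qquad N=n(1+6h/x_0).$$
Enlarge $\delta$ if necessary so that $\delta\ge H/h$. We will first make $\delta$ small by choosing $C_1$ large. We will then make $q=c_0C_1\lambda/(16K)$ small by choosing $c_0$. Until then, constants $C$ do not depend on $C_1$ or $c_0$. Note that $\gamma(N+K)\le Cq$.

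*Step 1: expansion over chains.* Let $e_k=\mathbb E[\|w(k)\|^2\mid\mathcal T]^{1/2}$. Call job $j$ *prompt* if $V_j-T_{\rm up}(r_j)\le3h$, and *late* otherwise. Let $\Phi(k)$ count the prompt jobs with $u_j\le k$. With sums over the jobs of update $k$,
$$\begin{aligned}w(k)={}&\Big[w(k-1)-\gamma\sum_{\rm prompt}g_j(w(k-1))\Big]\\&+\gamma\sum_{\rm prompt}\big[g_j(w(k-1))-g_j(w(r_j))\big]-\gamma\sum_{\rm late}g_j(w(r_j)).\end{aligned}$$
Let $g$ be the sum of the prompt $g_j$. For $\eta L\le1$, co-coercivity gives $\|w-\gamma g(w)\|^2\le\|w\|^2-\gamma\, g(w)^{\top}w$. Given $\mathcal T$, the function $g$ is independent of $w(k-1)$. By strong convexity, the first bracket has conditional $L^2$ norm at most $e^{-a(\Phi(k)-\Phi(k-1))}e_{k-1}$. Smoothness and Minkowski's inequality now give
$$e_k\le e^{-a(\Phi(k)-\Phi(k-1))}e_{k-1}+\gamma^2L^2\sum_{j\ \rm prompt}\ \sum_{j':\,r_j<u_{j'}<k}e_{r_{j'}}+\gamma L\sum_{j\ \rm late}e_{r_j}.$$

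Fix $j'$ and let $t'=T_{\rm up}(u_{j'})$. A prompt job $j$ with $r_j<u_{j'}<u_j$ arrives in $[t',t'+3h]$. All prompt jobs arriving in this interval begin in $[t'-3h,t'+3h]$, so there are at most $N$ of them. For each such $j$ we also have $\Phi(u_j)-\Phi(u_{j'})\le N+K$. For small $q$, $e^{a(N+K)}\le2$. Multiplying the recursion by $e^{a\Phi(k)}$ and summing therefore yields
$$e_k\le e^{-a\Phi(k)}e_0+\sum_{j:\,u_j\le k}\zeta_j\,e^{-a(\Phi(k)-\Phi(u_j))}e_{r_j},$$
where $\zeta_j=\gamma L\mathbf 1\{j\text{ late}\}+2N\gamma^2L^2$.

A *chain to $k$* is a sequence of jobs $j_1,\dots,j_P$, $P\ge0$, with $u_{j_i}\le r_{j_{i+1}}$ for $0\le i\le P$. Here we use the conventions $u_{j_0}=V_{j_0}=0$ and $r_{j_{P+1}}=k$. Iterating the last inequality gives
$$e_k\le e_0\sum_{\text{chains to }k}\ \prod_{i=1}^P\zeta_{j_i}\prod_{i=0}^Pe^{-a(\Phi(r_{j_{i+1}})-\Phi(u_{j_i}))}.\tag{8}$$

*Step 2: contraction between consecutive jobs of a chain.* Let $\chi(l)$ be the fraction of workers for which slot $l$ is bad, and set
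$$E(l_0,l_1)=\exp\Big(-q\sum_{l_0<l<l_1}(1-\chi(l))\Big).$$
At least $(1-\chi(l))nh/8$ jobs read a version created in slot $l$ and arrive within that slot. These jobs are prompt. If $\langle V_j\rangle<l<\langle T_{\rm up}(r)\rangle$, the versions they read are numbered at least $u_j$, so they are used in updates in $(u_j,r]$. Hence, for $u_j\le r$,
$$e^{-a(\Phi(r)-\Phi(u_j))}\le E\big(\langle V_j\rangle,\langle T_{\rm up}(r)\rangle\big).\tag{9}$$

For $\langle T_{\rm up}(r_j)\rangle\ge l_0$, define the inflated weight
$$W(l_0,j)=\zeta_j\,E\big(l_0,\langle T_{\rm up}(r_j)\rangle\big)\,e^{1+q(\langle S_j\rangle-l_0)/4}.$$
Otherwise set $W(l_0,j)=0$. Also define $W_*(l_0)=\sum_{l_1\ge l_0}E(l_0,l_1)e^{q(l_1-l_0)/4}$. We claim that, for suitable $C_1$ and $c_0$,
$$\mathbb E\Big[\sum_jW(l_0,j)\Bigm|\mathcal F_{l_0}\Big]\le\frac12,\qquad\mathbb E[W_*(l_0)\mid\mathcal F_{l_0}]\le\frac Cq.\tag{10}$$

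*Step 3: proof of (10).* Worker $i$ begins at most $1+h/x_0$ jobs in slot $l_0+d$, $d\ge0$. Let $j$ be the job of a given rank among them. Terms involving $j$ are zero if no such job exists. Let $\beta_i$ count the slots strictly between $l_0$ and $l_0+d$ that are bad for worker $i$, and let $\bar\beta$ be the average of these counts over workers.

If $W(l_0,j)>0$, then $\langle T_{\rm up}(r_j)\rangle\ge l_0+d-1-\beta_i$. This follows from (G1) applied to the last good slot among those just considered, and it is immediate if none is good. Consequently,
$$W(l_0,j)\le e^{1+2q-3qd/4}\cdot\zeta_j\cdot e^{q\beta_i}\cdot e^{q\bar\beta}\cdot e^{q(\langle S_j\rangle-\langle B_j\rangle)/4}.$$
We bound the last four factors in $L^4$, conditionally on $\mathcal F_{l_0}$. Assume $q\le1/4$, $\delta\le1/16$ and $h\ge2\bar\mu$.

- By Lemma IV.1, the conditional mean of $e^{4q\beta_i}$ is at most $(1+\delta(e^{4q}-1))^d\le e^{8\delta qd}$. By convexity, the same holds for $\bar\beta$. The product of the two norms is thus at most $e^{qd/4}$.
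- By (3), applied at the end of slot $l_0+d$, the last factor has norm at most $C$.
- For $d\ge2$, job $j$ is late only if slot $l_0+d-1$ is bad for worker $i$ or $X_j+Y_j>h$. This has conditional probability at most $2\delta$, so $\|\zeta_j\|_4\le C\gamma(\delta^{1/4}+q)$. For $d\le1$ we use $\zeta_j\le C\gamma$.

Apply Hölder's inequality and sum over workers, ranks and $d$. The first expectation in (10) is at most
$$Cnh\gamma\Big(1+(\delta^{1/4}+q)\sum_{d\ge0}e^{-qd/2}\Big)\le C(\delta^{1/4}+q).$$
We now fix $C_1$ and then $c_0$ so that this is at most $1/2$. The second bound in (10) follows from $E(l_0,l_0+d)\le e^{-q(d-1-\bar\beta)}$ and the same estimate for $\bar\beta$.

*Step 4: conclusion.* Define the following sum over all finite sequences of jobs:
$$\Xi=\sum_{P\ge0}\ \sum_{j_1,\dots,j_P}\ \Big(\prod_{i=1}^PW(\langle V_{j_{i-1}}\rangle,j_i)\Big)W_*(\langle V_{j_P}\rangle).$$
In a nonzero term the slots $\langle V_{j_i}\rangle$ are nondecreasing, so the product in parentheses is determined by the end of slot $\langle V_{j_P}\rangle$. Repeated conditioning with (10) gives $\mathbb E[\Xi]\le\sum_P2^{-P}C/q<\infty$. Thus $\Xi$ is finite a.s.

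Let $t=T_{\rm up}(k)$. By (9), the term of a chain in (8) is at most its term in $\Xi$ multiplied by $e^{-\Omega}$, where
$$\Omega=P+\frac q4\Big(\langle t\rangle-\sum_{i=1}^P\big(\langle V_{j_i}\rangle-\langle S_{j_i}\rangle\big)\Big)\ge\frac P2+\frac q{4h}\Big(t-\sum_{i=1}^PY_{j_i}\Big).$$
The intervals $[S_{j_i},V_{j_i}]$ are disjoint subsets of $[0,t]$. Those of length at most $y$ cover at most $yP$ in total. Therefore $yP+t-\sum_iY_{j_i}\ge U_y(t)$.

Since $h\le C_1y$, it follows that $\Omega\ge cU_y(t)/y$ for every chain, and so
$$e_k\le e_0\,\Xi\,e^{-cU_y(t)/y}.$$
By Markov's inequality and the Borel–Cantelli lemma, $\|w(k)\|\le ke_k$ for all large $k$. Lemma IV.2 and (1) now give (7). ∎

The next theorem shows that the exponential factor in (7) cannot be removed.

**Theorem IV.6.** *Let $n\ge1$ and $T_w>0$.*

*(a) For every uplink law with mean $T_w$, plain SGD with $\eta=c_0/m$ has $R^-\ge c\,m^{-2}e^{-\theta}$ a.s.*

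*(b) There is a bounded uplink law with mean $T_w$ such that, on the test problem, each $\eta>0$ and each admissible $s$ give $R^+\le C\,m^3e^{-\theta}$ a.s.*

*Proof.* (a) Take $y=(1+\theta)H$ in (7). Then $ny\le m^2$, and Markov's inequality gives $\Pr(Y\le y)\ge\theta/(1+\theta)$. The exponential factor is therefore at least $e^{-\theta-1}$.

(b) We split the mean equally among many widely separated scales, whose effects multiply. Put
$$I=\lceil m^2\rceil,\quad\rho=\lceil4Ie^\theta\rceil,\quad d_i=\rho^i,\quad D=\rho^{I+1},\quad\varepsilon=\frac1{8m},\quad h=C_2m^6.$$
We have $\log D\le Cm^3$ and $\varepsilon^2h/H\ge C_2m^3/64$. A large constant $C_2$ thus ensures $nD^2\delta\le1$.

For $1\le i\le I$, let
$$Y=(d_i-1)h\quad\text{with probability}\quad p_i=\frac{T_w}{I(d_i-1)h},$$
and let $Y=0$ otherwise. The $p_i$ sum to less than one, and $\mathbb E[Y]=T_w$.

Let $q_i$ be the probability that a vertex of $\mathcal G$ has an edge of length $d_i$. Since $J\ge(1-1/m)nh$ and $Jp_i\le1/m$,
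$$q_id_i\ge Jp_i(1-Jp_i)d_i\ge\theta'/I,\qquad\text{where }\theta'=\max\{\theta-2,0\}.$$

Let $\Delta_i(u)$ be the expected distance from $0$ to $u$ using only the lengths $d_0=1,d_1,\dots,d_i$. We prove by induction that
$$\Delta_i(u)\le\nu_iu+2d_i-1,\qquad\text{where }\nu_0=1,\quad\nu_i=\frac{\nu_{i-1}}{1+\theta'/I}+\frac2\rho.\tag{11}$$
The case $i=0$ is clear. Note also that $\nu_i\le1+2I/\rho\le3/2$.

For $i\ge1$, walk from $0$ to $u$ as follows. At a vertex not exceeding $u-d_i$, jump along an edge of length $d_i$ if there is one. In all other cases take a unit step. Let $N_0$ and $N_1$ count the unit steps and the jumps, so that $u=N_0+d_iN_1$.

The walk inspects at least $N_0-d_i$ vertices, and each inspection succeeds with conditional probability $q_i$. Hence $\mathbb E[N_1]\ge q_i(\mathbb E[N_0]-d_i)$, which gives
$$\mathbb E[N_0]\le\frac u{1+q_id_i}+d_i.$$

The unit steps form at most $u/d_i+1$ runs. Condition on the walk. Each vertex from which a unit step was taken was either not inspected or found to have no edge of length $d_i$. The edge lengths at these vertices remain independent, and the probability of each shorter length can only have increased. By coupling, a run of length $u'$ can be replaced by a path with at most $\Delta_{i-1}(u')$ edges in expectation. Therefore
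$$\Delta_i(u)\le\nu_{i-1}\Big(\frac u{1+\theta'/I}+d_i\Big)+\Big(\frac u{d_i}+1\Big)(2d_{i-1}-1)+\frac u{d_i}.$$
This implies (11), because $\nu_{i-1}\le3/2$ and $2d_{i-1}\le d_i/2$.

Finally,
$$\frac{\Delta(D)}D\le\nu_I+\frac2\rho\le\Big(1+\frac{\theta'}I\Big)^{-I}+\frac{2I+2}\rho\le Ce^{-\theta},$$
where we used $I\log(1+\theta'/I)\ge\theta'-\theta'^2/(2I)\ge\theta-5/2$. Since $t_0=x_0$ and $\log(2nhD)\le Cm^3$, Lemma IV.4 proves (b). ∎

A moment of any order above one reduces the cost to a polynomial, and we can identify its degree.

**Theorem IV.7.** *Fix $p>1$ and $A\ge1$. For $\sigma>0$, let $v=(n\sigma)^{p/(p-1)}$ and $\Gamma=m+v$. Consider the uplink laws with mean $T_w$ and $\mathbb E|Y-T_w|^p\le\sigma^p$.*

*(a) For every such law, plain SGD with $\eta=c_0/m$ has $R^-\ge c/\Gamma$ a.s.*

*(b) If $\Gamma\le\theta^A$, there is a bounded such law for which, on the test problem, each $\eta>0$ and each admissible $s$ give $R^+\le C(\log\Gamma)^{C}/\Gamma$ a.s.*

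*Proof.* (a) Take $y=2H+(n\sigma^p)^{1/(p-1)}$, so that $ny=2m+v$ and $\Pr(Y\le y)\ge1/2$. When $Y>y$ we have $Y\le2(Y-T_w)$. Hence
$$n\,\mathbb E[Y\mathbf 1\{Y>y\}]\le\frac{2n\sigma^p}{(y-T_w)^{p-1}}\le2,$$
and (7) applies.

(b) The hypothesis implies $\theta>1$ and $\Gamma>2$. Put $\Lambda=\log\Gamma$, $\kappa=1+4/(p-1)$, $\varepsilon=1/8$ and $h=C_3H\Lambda$. Choose $C_3$ so that $\delta\le\Gamma^{-3}$ and $h\ge4H$. Then $J\ge nh/4$. For any integer $1\le D\le\Gamma$ and any law with mean $T_w$ and $Y\ge T_w/2$, we have $t_0\ge cH$, and Lemma IV.4 gives
$$R^+\le\frac{C\Lambda\,\Delta(D)}{mD}.\tag{12}$$
If $v\le m\Lambda^\kappa$, or if $\Gamma$ is below any fixed constant, then $Y\equiv T_w$ and $D=1$ prove the claim. So assume that $\Gamma$ is large and $v>m\Lambda^\kappa$.

*The law.* Set $D=\lfloor v/(m\Lambda^\kappa)\rfloor$. Since $(v/n)^{p-1}=n\sigma^p$,
$$(hD)^{p-1}\le Cn\sigma^p\Lambda^{-4}.\tag{13}$$
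For real $0<u\le D$ and integers $2\le d\le D$, define
$$\omega(u)=8\min\big\{(D/u)^{(p-1)/2},\ \theta^{1/4}\big\},\qquad p_d=\frac{\Lambda^2\omega(d)^2}{Jd^2}.$$
Give $Y$ an atom of mass $p_d$ at $(d-1)h$ for each such $d$. These atoms contribute at most
$$\frac{h\Lambda^2}J\sum_{d=2}^D\frac{\omega(d)^2}d\le C\Lambda^3\theta^{-1/2}\,T_w\le\frac{T_w}2$$
to the mean, because $\theta\ge\Gamma^{1/A}$ and $\Gamma$ is large. They all lie above $T_w$, so their total mass is at most $1/2$. We can therefore place the remaining mass at a point $y_*\in[T_w/2,T_w]$ chosen so that $\mathbb E[Y]=T_w$.

By (13), for large $\Gamma$,
$$\mathbb E|Y-T_w|^p\le2^p\,\mathbb E|Y-y_*|^p\le2^p\sum_{d=2}^Dp_d(dh)^p\le\frac{C\Lambda^3(hD)^{p-1}}n\le\sigma^p .$$

*The distance.* We will use only that each random edge has length $d$ with probability at least $p_d$, for $2\le d\le D$.

Take an integer interval $[x,x+u]\subseteq[0,D]$ with $u\ge2$, and let $u'=\lfloor u/\omega(u)\rfloor$. Call the interval *bridged* if some edge leads from $[x,x+u']$ to $[x+u-u',x+u]$. The possible lengths of such an edge lie in $[2,u]$, and $p_d$ decreases in $d$. The interval is therefore unbridged with probability at most
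$$\exp\big(-J(u'+1)^2p_u\big)\le e^{-\Lambda^2}.$$
So all these intervals are bridged, except with probability at most $D^2e^{-\Lambda^2}\le1/D$. The exceptional event contributes at most $1$ to $\Delta(D)$.

Suppose all intervals are bridged. An interval of length $u\ge2$ can then be replaced by one edge and two intervals of length at most $u/\omega(u)$. Start from $[0,D]$ and apply this replacement in rounds to every interval of length at least $2$. The map $u\mapsto u/\omega(u)$ is increasing. After $i$ rounds, every interval of length at least $2$ therefore has length at most $De^{-z_i}$, where $z_0=0$ and
$$z_{i+1}=z_i+\log8+\min\Big\{\frac{p-1}2z_i,\ \frac{\log\theta}4\Big\}.$$
We have $z_1\ge1$. Each later round multiplies $z_i$ by at least $(p+1)/2$ or increases it by at least $\Lambda/(4A)$. Hence $z_i\ge\Lambda\ge\log D$ for some
$$i\le\frac{\log\Lambda}{\log((p+1)/2)}+4A+3.$$
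At that point all remaining intervals have length at most one, and the path has at most $2^{i+1}\le C\Lambda^C$ edges.

Thus $\Delta(D)\le C\Lambda^C$. Since $mD\ge\Gamma/(4\Lambda^\kappa)$, (12) completes the proof. ∎

The step size $c_0/m$ in both theorems depends on the uplink law only through its mean. Knowing the entire law, and tuning $\eta$ and an admissible $s$ to it, improves the worst case by at most the polynomial or logarithmic factors shown.

## V. Results for Specific Systems

Since the rates are asymptotic, we evaluate them analytically rather than by simulation.

We first consider the two delay families simulated in [1]. For a uniform delay, $y=2H$ in (7) gives $R^-\ge c/m$. For an exponential delay, $y=2H\log(2m)$ gives $R^-\ge c/(m\log(2m))$. For these laws, the mean can replace the maximum at a cost of at most a logarithmic factor. A power-law tail behaves differently, even if the law is held fixed as workers are added.

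**Corollary V.1.** *Fix an uplink law whose density lies between two positive multiples of $y^{-p-1}$ for all large $y$, where $p>1$. Let constants depend on this law, and let $n$ be large. Plain SGD with $\eta=c_0/m$ has $R^-\ge c\,n^{-p/(p-1)}$ a.s. On the test problem, each $\eta>0$ and each admissible $s$ give $R^+\le C(\log n)^Cn^{-p/(p-1)}$ a.s.*

*Proof.* The first claim is (7) with $y=Hn^{1/(p-1)}$.

For the second, take $h$, $D$ and $p_d$ from the proof of Theorem IV.7(b), with $\sigma=1$ and $A=2p/(p-1)$. For large $n$ we have $\Gamma\le\theta^A$ and $v>m\Lambda^\kappa$. Inequality (12) holds because $H$ is now a constant and $t_0\ge x_0$.

By (13), $p_d\le C\Lambda^{-2}h^{-p}d^{-p-1}$. For large $n$ and $2\le d\le D$, the given law therefore satisfies
$$\Pr(\lceil Y/h\rceil+1=d)\ge c\,h^{-p}d^{-p-1}\ge p_d .$$
The distance estimate applies unchanged. ∎

By (1), the best wall-clock time per factor $e$ on the test problem is thus $n^{1/(p-1)}$, up to logarithms.

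Finally, we restate the case $p=2$ in terms of the staleness itself. This shows the role of the variance condition of [1].

**Corollary V.2.** *Let $n=K=1$, $X\equiv1$ and $Z\equiv0$.*

*(a) If $\mathrm{Var}(\tau_j)\le2\mathbb E[\tau_j]+1$ for all large $j$, then plain SGD with $\eta=c_0/m$ has $R^-\ge c/(1+\mathbb E[\tau_j])$ a.s., for all large $j$.*

*(b) Fix $\xi>0$, and let constants depend on $\xi$. For every large $T_w$ there is an uplink law with mean $T_w$ such that, for all large $j$, $\mathrm{Var}(\tau_j)\le\mathbb E[\tau_j]^{1+\xi}$ and*
$$R^+\le\frac{C(\log\mathbb E[\tau_j])^C}{\mathbb E[\tau_j]^{1+\xi}}\quad\text{a.s.}$$
*on the test problem, for each $\eta>0$ and each admissible $s$.*

*Proof.* Job $j$ begins at time $j-1$ and is sent at time $j$. Its staleness counts the other jobs that arrive after time $j-1$ and are processed before it. Given $Y_j=y$, this is a sum of independent indicators.

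An open or half-open interval of length $1+y$ contains between $y$ and $y+2$ integers. If a job were sent at every integer time, the expected number of arrivals in such an interval would therefore lie in $[y,y+2]$. Omitting the job sent at time $j$ removes at most $1$. Omitting those sent at nonpositive times removes at most $\sum_{i\ge j-1}\Pr(Y>i)$, which is at most $1$ for large $j$.

Hence $|\mathbb E[\tau_j\mid Y_j]-Y_j|\le2$, and $\mathrm{Var}(\tau_j\mid Y_j)\le\mathbb E[\tau_j\mid Y_j]$. Writing $\sigma_Y^2=\mathrm{Var}(Y)$, we obtain
$$|\mathbb E[\tau_j]-T_w|\le2,\qquad\max\{\sigma_Y-2,0\}^2\le\mathrm{Var}(\tau_j)\le(\sigma_Y+2)^2+T_w+2.$$
In (a), these bounds give $\sigma_Y^2\le Cm$, so Theorem IV.7(a) applies with $p=2$. For (b), apply Theorem IV.7(b) with $p=2$, $\sigma^2=T_w^{1+\xi}/2$ and $A=2+\xi$. ∎

## VI. Conclusion

We determined the worst-case almost-sure linear rate of constant-step asynchronous SGD with never-idle workers, given moments of the uplink delay and under the assumptions of Sec. III. With the mean alone, the cost is exponential in $nT_w$, the mean number of gradients in transit. With a $p$-th central moment in the polynomial range, the cost is $n+nT_w+(n\sigma)^{p/(p-1)}$ up to logarithms. Neither step-size tuning nor polynomial staleness weights remove these costs.

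Three questions remain open: the exact logarithmic factors, the transition between the polynomial and exponential regimes, and whether the lower bounds persist for exact gradients. Our proof uses sampling noise to rule out cancellation, so it does not settle the last of these.
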